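\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\DeclareMathOperator{\bias}{Bias}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The Exact Improbability of Favorable Mixtures of Information Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Improbability of Favorable Mixtures}
\institute{}
\maketitle

\begin{abstract}
Monta\~nez et al.\ proved that a search algorithm with average success probability $m$ (chance level plus bias) reaches level $\tau$ on a random information resource with probability at most $m/\tau$. They bounded the proportion of favorable distributions over $n$ resources by the same ratio. Both results concern a Dirichlet random mixture of resources, with concentration $\alpha=0$ in the first case and $\alpha=n$ in the second. We determine the best possible bound for every concentration, bias and level. It is a one-parameter maximum of beta tails, and a single beta tail once $\alpha(\tau-m)\ge1$. It tends to $m/\tau$ as $\alpha\to0$ and is at most $(m/\tau)e^{-\alpha\kl(m,\tau)}$, the product of the original bound and the Chernoff bound. We also solve the problem for every finite set of equally weighted resources, which gives the exact largest proportion of favorable biasing distributions.
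\end{abstract}

\section{Introduction}

Suppose a coffee roaster owns a hundred unlabeled sacks of beans whose average quality is poor. If she brews from one sack chosen at random, she may be lucky and get an excellent cup. If she blends all the sacks in random proportions, she needs far more luck, because the poor beans dilute the good ones. Her chances also depend on how quality is spread over the stock. Is she better off with a few superb sacks, or with a larger number of decent ones?

The same question arises for learning algorithms, with datasets in place of sacks. Monta\~nez et al.~\cite{futility} define the bias of an algorithm toward a target $t$ as its average success probability $m$ minus the success probability $p$ of uniform sampling. Their first theorem says that an information resource $F$ drawn from a distribution $\mathcal D$ satisfies
\begin{equation}\label{eq:source}
\Pr(q(t,F)\ge\tau)\le\frac{p+\bias(\mathcal D,\mathbf t)}{\tau}=\frac m\tau ,
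\end{equation}
where $q(t,F)$ is the expected per-query probability of success. The proof of their Theorem~6 gives the same ratio for a uniformly random mixture of a finite set of resources. Their bounds therefore treat the single sack and the blend alike.

For a single resource, \eqref{eq:source} can hold with equality, so its right side cannot be lowered in that case. We show that it is the endpoint $\alpha=0$ of a family of exact inequalities, one for each degree of mixing $\alpha$, and that every other member of the family is strictly stronger (Theorems~\ref{thm:main} and~\ref{thm:exp}). For a finite set of resources we find the best arrangement of quality (Theorem~\ref{thm:finite}). It is either packed into as few resources as possible, or shared equally by some of them with none left for the rest. This replaces Theorem~6 of~\cite{futility} by the optimal bound.

\section{Related Work}

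Monta\~nez~\cite{forte} introduced the search framework used here and proved that favorable problems and favorable strategies are scarce. The bias bounds of~\cite{futility} carry this to a fixed target. Lauw et al.~\cite{tradeoff} went on to relate bias to expressivity and to bound the error made in estimating bias from a sample of resources. Sam et al.~\cite{decomposable} extended results of the framework to other measures of success. Our upper bounds use only that success lies in $[0,1]$, so they apply to those measures too.

Outside this framework, the success probability of a random mixture is called a Dirichlet mean. Its Chernoff bound, recalled in~\cite[Eq.~(2)]{cgf}, gives $e^{-\alpha\kl(m,\tau)}$ when only the mean is known. Belomestny et al.~\cite{belomestny} obtain Gaussian-type two-sided estimates under conditions on the Dirichlet parameters, and Perrault~\cite{perrault1,perrault2} sharpens the Chernoff bound by perturbing the base distribution. These estimates use the whole law of $q(t,F)$, and for a particular law they can be smaller than ours. We compute the exact worst case given the bias, so no bound in terms of bias, from these or any other methods, can be smaller. The elementary beta estimate in our proof of Theorem~\ref{thm:exp} is close to those of D\"umbgen~\cite{dumbgen} and Henzi and D\"umbgen~\cite{henzi}.

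The closest work in method concerns sums of gamma variables with nonnegative weights. Bock et al.~\cite{bock} proved Schur-convexity results for their tails. Sz\'ekely and Bakirov~\cite{szekely} showed that equal nonzero weights maximize the tail of a Gaussian quadratic form of given trace, and Roosta-Khorasani et al.~\cite{roosta} treated other gamma shapes outside a central range. Hallman~\cite{hallman} added a cap on the weights and showed that packed weights are extremal beyond a threshold whose location he conjectured. From this literature we borrow the idea of varying two weights and reading the sign of the change from the mode of an auxiliary sum. Like Hallman, we also pass to a limit by splitting the gamma variables. Our problem has weights of both signs, confined on both sides, and we solve it at every threshold. The step that allows this is Lemma~\ref{lem:segment}, which computes the sign of the second derivative at each critical point in closed form.

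Sharp versions of Markov's inequality for sums of \emph{independent} variables have recently been found by Fu et al.~\cite{fu}, Ling~\cite{ling}, and Chi et al.~\cite{chi}. The first of these bounds the volume of a cap of the simplex by an inequality of Letwin and Yaskin~\cite{letwin} that holds for all convex bodies. Corollary~\ref{cor:simplex} gives the exact largest cap when the mean of the linear form is prescribed and its values are confined to an interval.

\section{The Search Framework}

\subsection{The Search Problem}
We use the setting of~\cite{forte,futility}. A problem consists of a finite space $\Omega$, a target $t\subset\Omega$, and an information resource $f$, such as a dataset or a fitness function. We write $\mathbf t$ for the indicator vector of $t$ and $p=|t|/|\Omega|$, and assume $0<p<1$.

\subsection{The Search Algorithm}
At each step, an algorithm uses what it has learned from $f$ to form a distribution on $\Omega$, and draws its next query from it. Averaging these distributions over the steps of a run, and then over runs, gives a probability vector $\overline P_f$.

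\subsection{Measuring Performance}
The expected per-query probability of success is $q(t,f)=\mathbf t^\top\overline P_f\in[0,1]$, which we assume measurable in $f$. For a distribution $D$ over resources, put $q(t,D)=\E_{F\sim D}[q(t,F)]$.

For resources $f_1,\dots,f_n$, we call $a=(q(t,f_1),\dots,q(t,f_n))$ the \emph{profile} of the algorithm. Every $a\in[0,1]^n$ is a profile: given $f_i$, query a fixed point of $t$ with probability $a_i$ and a fixed point outside $t$ otherwise.

\section{Main Results}

This section states the results, and the Appendix proves them. We begin with arbitrary distributions over resources and then turn to finite sets.

\begin{definition}
(Bias~\cite{futility}) For a distribution $\mathcal D$ over resources, $\bias(\mathcal D,\mathbf t)=q(t,\mathcal D)-p$. For a finite set $\mathcal B$ with uniform distribution $\mathcal U[\mathcal B]$, $\bias(\mathcal B,\mathbf t)=\bias(\mathcal U[\mathcal B],\mathbf t)$.
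\end{definition}

\begin{definition}\label{def:mix}
(Random mixture) For $\alpha>0$, let $F_1,F_2,\ldots\sim\mathcal D$ and $Y_1,Y_2,\ldots\sim\mathrm{Beta}(1,\alpha)$ be independent, and put
\[
D=\sum_{i\ge1}w_i\delta_{F_i},\qquad w_i=Y_i\prod_{j<i}(1-Y_j).
\]
For $\alpha=0$ put $D=\delta_{F_1}$. We write $D\sim\DP(\alpha,\mathcal D)$.
\end{definition}
For $\alpha>0$ this is the Dirichlet process~\cite{ferguson,sethuraman}: the masses that $D$ gives to a finite measurable partition $(A_i)$ are Dirichlet with parameters $\alpha\mathcal D(A_i)$. The family contains the settings of several theorems of~\cite{futility}.
\begin{itemize}
\item For $\alpha=0$, $q(t,D)=q(t,F_1)$, as in their Theorems~1 and~3.
\item For $\mathcal D=\mathcal U[\mathcal B]$ and $\alpha=|\mathcal B|$, $D$ is uniform on the simplex, as in their Theorem~6.
\item As $\alpha\to\infty$, $q(t,D)$ tends to the marginal success probability of their Theorem~4.
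\end{itemize}
It also describes the reuse of data. Suppose that, after $i\ge1$ runs, the next run takes a fresh resource with probability $\alpha/(\alpha+i)$ and otherwise reuses that of a uniformly chosen earlier run. The long-run average of the success probabilities is then distributed as $q(t,D)$~\cite{blackwell}.

\begin{definition}
(Beta envelope) For $\alpha>0$, $0<y<1$ and $x>0$, let $J_\alpha(y,x)$ be the probability that a $\mathrm{Beta}(\alpha y,\alpha(1-y))$ variable is at least $x$. For $0<m<\tau<1$, let
\[
\Phi_\alpha(m,\tau)=\max_{\tau\le b\le1}J_\alpha\Big(\frac mb,\frac\tau b\Big).
\]
\end{definition}
Only the range $0<m<\tau<1$ needs study. If $\tau\le m$, a constant profile reaches level $\tau$ with certainty. If $m<\tau$ and either $m=0$ or $\tau=1$, level $\tau$ is reached with probability zero for every $\alpha>0$.

\begin{restatable}[Exact Improbability of Favorable Mixtures]{theorem}{thmmain}\label{thm:main}
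Let $\alpha>0$, $D\sim\DP(\alpha,\mathcal D)$ and $m=p+\bias(\mathcal D,\mathbf t)$, and suppose $0<m<\tau<1$. Then
\[
\Pr(q(t,D)\ge\tau)\le\Phi_\alpha(m,\tau).
\]
For all $\alpha,m,\tau$ and $t$, equality holds for some algorithm and some $\mathcal D$ supported on two resources. If $\alpha(\tau-m)\ge1$, then $\Phi_\alpha(m,\tau)=J_\alpha(m,\tau)$.
\end{restatable}
\noindent
In the extremal case one resource is useless and the other succeeds with probability $b$. With enough mixing, the best choice is $b=1$. The next result compares the bound with \eqref{eq:source}. We write $\kl(m,\tau)=m\log\frac m\tau+(1-m)\log\frac{1-m}{1-\tau}$.

\begin{restatable}[Exponential Improbability]{theorem}{thmexp}\label{thm:exp}
For $\alpha>0$ and $0<m<\tau<1$,
\[
\Phi_\alpha(m,\tau)\le\frac m\tau\,e^{-\alpha\kl(m,\tau)}.
\]
For fixed $m$ and $\tau$, we have $\Phi_\alpha(m,\tau)\to m/\tau$ as $\alpha\to0$, and
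\[
\Phi_\alpha(m,\tau)\sim\frac{\sqrt{m(1-m)}}{(\tau-m)\sqrt{2\pi\alpha}}\,e^{-\alpha\kl(m,\tau)}\qquad\text{as }\alpha\to\infty.
\]
\end{restatable}
\noindent
Thus \eqref{eq:source} and the Chernoff bound may be multiplied together. This matters most for small targets, where the factor $m/\tau$ is tiny.

\begin{restatable}[Futility of Bias-Free Mixing]{corollary}{corfree}\label{cor:free}
If $\bias(\mathcal D,\mathbf t)=0$, $\alpha\ge0$ and $D\sim\DP(\alpha,\mathcal D)$, then for $p<\tau<1$,
\[
\Pr(q(t,D)\ge\tau)\le\frac p\tau\,e^{-\alpha\kl(p,\tau)}.
\]
\end{restatable}
\noindent
The case $\alpha=0$ is Corollary~1 of~\cite{futility}. We now fix the number of resources, which restricts the possible profiles and can lower the bound further.

\begin{definition}
(Packed and flat profiles) Let $0<s<n$. The packed profile $a^*\in[0,1]^n$ has $\lfloor s\rfloor$ entries equal to $1$, one entry equal to $s-\lfloor s\rfloor$, and zeros elsewhere. For an integer $j$ with $s\le j\le n$, the flat profile $a^{(j)}$ has $j$ entries equal to $s/j$ and zeros elsewhere.
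\end{definition}

\begin{restatable}[Exact Famine Over a Finite Set]{theorem}{thmfinite}\label{thm:finite}
Let $n=|\mathcal B|\ge2$, $\alpha>0$, $D=(D_1,\dots,D_n)\sim\DP(\alpha,\mathcal U[\mathcal B])$, $0<m<\tau<1$ and $s=nm$. Over all algorithms with $p+\bias(\mathcal B,\mathbf t)=m$, the maximum of $\Pr(q(t,D)\ge\tau)$ equals
\[
\max\bigg\{\Pr\Big(\sum_{i=1}^na_i^*D_i\ge\tau\Big),\ \max_{s\le j<s/\tau}J_\alpha\Big(\frac jn,\frac{j\tau}s\Big)\bigg\},
\]
where $j$ is an integer and an empty maximum is $0$. If $\alpha(\tau-m)\ge1$, the packed profile attains the maximum. The constant $1$ in this condition cannot be lowered.
\end{restatable}
\noindent
The optimization over all profiles is thereby reduced to comparing at most $n$ numbers. For the uniform measure on the simplex, these numbers take a familiar form.

\begin{restatable}[Exact Famine of Favorable Biasing Distributions]{corollary}{corsimplex}\label{cor:simplex}
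Let $n=|\mathcal B|\ge2$, $m=p+\bias(\mathcal B,\mathbf t)$ and $\tau=p+q_{\min}$, with $0<m<\tau<1$. Put $s=nm$, $h=\lfloor s\rfloor$ and $r=s-h$. Let $U_{(1)}\le\dots\le U_{(n-1)}$ be the order statistics of $n-1$ independent uniform points of $[0,1]$, with $U_{(0)}=0$ and $U_{(n)}=1$. The proportion, by Lebesgue measure, of distributions $D$ on $\mathcal B$ with $\bias(D,\mathbf t)\ge q_{\min}$ is at most the larger of
\[
\Pr\big((1-r)U_{(h)}+rU_{(h+1)}\ge\tau\big)\quad\text{and}\quad\max_{s\le j<s/\tau}\Pr\big(\Bin(n-1,j\tau/s)<j\big).
\]
This bound is attained, and it is at most $(m/\tau)e^{-n\kl(m,\tau)}$. If $s$ is an integer and $n(\tau-m)\ge1$, it equals $\Pr(\Bin(n-1,\tau)<s)$.
\end{restatable}
\noindent
Theorem~6 of~\cite{futility} bounds this proportion by $m/q_{\min}$, whatever the size of $\mathcal B$. The exact bound decays exponentially in that size.

\section{Examples}

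\subsection{Genetic Algorithms}
Consider a genetic algorithm that is unbiased over $100$ fitness functions, for a target with $p=0.01$. We ask what proportion of distributions over these functions raise its success probability to $\tau=0.1$. The argument of~\cite{futility} gives at most $0.1$, and the Chernoff bound gives about $8.0\times10^{-4}$. Corollary~\ref{cor:simplex} gives
\[
0.9^{99}\approx3.0\times10^{-5},
\]
which is attained when one function guarantees success and the others guarantee failure.

Flat profiles can win when the goal is modest. With $10$ fitness functions, $m=0.1$ and $\tau=0.12$, the packed profile gives $0.88^9\approx0.316$. Two functions that each succeed half the time give about $0.325$, and this is the maximum.

\subsection{Binary Classification}
In the classification example of~\cite{futility}, an unbiased learner has $p=2^{-90}$ and seeks $\tau=1/2$. A single random training set achieves this with probability at most $2^{-89}$. Now let the learner be trained repeatedly, reusing datasets as described after Definition~\ref{def:mix}, with $\alpha=100$. For the probability that its long-run success reaches $1/2$, Markov's inequality still gives $2^{-89}$, and the Chernoff bound gives about $2^{-100}$. By Theorem~\ref{thm:main}, the largest possible value is
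\[
J_{100}(2^{-90},1/2)\approx0.99\times2^{-189}.
\]
Here Corollary~\ref{cor:free} is within about one percent of the truth.

\section{Conclusion}

We have determined how likely a Dirichlet mixture of information resources can be to favor a target, given the bias of the algorithm. The bound of Monta\~nez et al.\ is exact when there is no mixing, and any mixing lowers it by an exponential factor. Two kinds of resource suffice to attain the new bound. On a finite set of equally weighted resources, a packed or flat profile is always optimal, so the largest proportion of favorable biasing distributions is now known for every set size, bias and threshold.

\begin{thebibliography}{99}
\bibitem{belomestny} Belomestny, D., M\'enard, P., Naumov, A., Tiapkin, D., Valko, M.: Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056 (2023)
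\bibitem{blackwell} Blackwell, D., MacQueen, J.B.: Ferguson distributions via P\'olya urn schemes. Ann. Statist. 1, 353--355 (1973)
\bibitem{bock} Bock, M.E., Diaconis, P., Huffer, F.W., Perlman, M.D.: Inequalities for linear combinations of gamma random variables. Canad. J. Statist. 15, 387--395 (1987)
\bibitem{chi} Chi, C., Sun, S., Wang, Y.: A proof of the Erd\H{o}s matching conjecture for large matchings via sharp tail probability for sums of i.i.d.\ nonnegative random variables. arXiv:2610.16203 (2026)
\bibitem{dumbgen} D\"umbgen, L.: New goodness-of-fit tests and their application to nonparametric confidence sets. Ann. Statist. 26, 288--314 (1998)
\bibitem{ferguson} Ferguson, T.S.: A Bayesian analysis of some nonparametric problems. Ann. Statist. 1, 209--230 (1973)
\bibitem{fu} Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P., Zhou, Z.: Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980 (2026)
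\bibitem{hallman} Hallman, E.: Extremal bounds for Gaussian trace estimation. arXiv:2411.15454 (2024)
\bibitem{henzi} Henzi, A., D\"umbgen, L.: Some new inequalities for beta distributions. Statist. Probab. Lett. 195 (2023)
\bibitem{tradeoff} Lauw, J., Macias, D., Trikha, A., Vendemiatti, J., Monta\~nez, G.D.: The bias-expressivity trade-off. arXiv:1911.04964 (2019)
\bibitem{letwin} Letwin, B., Yaskin, V.: A generalization of Gr\"unbaum's inequality. arXiv:2410.04741 (2024)
\bibitem{ling} Ling, Z.: On Samuels' conjecture. arXiv:2608.18392 (2026)
\bibitem{forte} Monta\~nez, G.D.: The famine of forte: Few search problems greatly favor your algorithm. arXiv:1609.08913 (2016)
\bibitem{futility} Monta\~nez, G.D., Hayase, J., Lauw, J., Macias, D., Trikha, A., Vendemiatti, J.: The futility of bias-free learning and search. arXiv:1907.06010 (2019)
\bibitem{perrault1} Perrault, P.: Perturbed Kullback--Leibler deviation bounds for Dirichlet processes. arXiv:2503.17255 (2025)
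\bibitem{perrault2} Perrault, P.: Sharper perturbed-Kullback--Leibler exponential tail bounds for beta and Dirichlet distributions. arXiv:2508.07991 (2025)
\bibitem{cgf} Perrault, P., Belomestny, D., M\'enard, P., Moulines, \'E., Naumov, A., Tiapkin, D., Valko, M.: A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621 (2024)
\bibitem{roosta} Roosta-Khorasani, F., Sz\'ekely, G.J., Ascher, U.M.: Assessing stochastic algorithms for large scale nonlinear least squares problems using extremal probabilities of linear combinations of gamma random variables. SIAM/ASA J. Uncertain. Quantif. 3, 61--90 (2015)
\bibitem{decomposable} Sam, T., Williams, J., Tadesse, A., Sun, H., Monta\~nez, G.D.: Decomposable probability-of-success metrics in algorithmic search. arXiv:2001.00742 (2020)
\bibitem{sethuraman} Sethuraman, J.: A constructive definition of Dirichlet priors. Statist. Sinica 4, 639--650 (1994)
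\bibitem{szekely} Sz\'ekely, G.J., Bakirov, N.K.: Extremal probabilities for Gaussian quadratic forms. Probab. Theory Related Fields 126, 184--202 (2003)
\bibitem{yamazato} Yamazato, M.: Unimodality of infinitely divisible distribution functions of class $L$. Ann. Probab. 6, 523--531 (1978)
\end{thebibliography}

\section{Appendix: Proofs}

A \emph{gamma sum} is a finite sum $W=\sum_ic_iG_i+\varepsilon Z$ of independent terms, where $G_i$ is gamma with shape $\beta_i>0$ and scale $1$, $Z$ is standard normal, $c_i\in\mathbb R$ and $\varepsilon\ge0$. We call $W$ \emph{regular} in either of two cases:
\begin{itemize}
\item $\varepsilon>0$;
\item $\varepsilon=0$, all $c_i$ are nonzero, both signs occur among them, and $\sum_i\beta_i>2$.
\end{itemize}
We write $g_W$ for the density of $W$. The symbols $E,E'$ denote standard exponential variables, independent of each other and of everything else.

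We use Yamazato's theorem~\cite{yamazato}, which says that every self-decomposable law on $\mathbb R$ is unimodal. Gamma and normal laws are self-decomposable, and this property is preserved by real scaling and by independent sums. Hence every gamma sum is unimodal.

\begin{lemma}[Calculus of Gamma Sums]\label{lem:calc}
Let $W$ be a gamma sum with $\varepsilon>0$ or with all $c_i\ne0$, and put $g_i=g_{W+c_iE}$. Then
\begin{equation}\label{eq:first}
\frac{\partial}{\partial c_i}\Pr(W\ge0)=\beta_ig_i(0),\qquad g_i-g_j=(c_j-c_i)\,g'_{W+c_iE+c_jE'}.
\end{equation}
If $W$ is regular, then $g=g_W$ is positive and $C^1$ with bounded derivative, each $g_i$ is $C^2$, and
\begin{equation}\label{eq:second}
g=g_i+c_ig_i',\qquad\frac{\partial}{\partial c_i}\,g'(0)=-\beta_ig_i''(0).
\end{equation}
All these quantities are continuous in the coefficients. If $W$ is regular and $\varepsilon=0$, then also
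\begin{equation}\label{eq:size}
xg(x)=\sum_i\beta_ic_ig_i(x).
\end{equation}
\end{lemma}
\begin{proof}
The characteristic functions of $W$ and $W+c_iE$ are
\[
\varphi(\xi)=e^{-\varepsilon^2\xi^2/2}\prod_j(1-\ii c_j\xi)^{-\beta_j},\qquad\varphi_i(\xi)=\frac{\varphi(\xi)}{1-\ii c_i\xi}.
\]
They satisfy
\[
\frac{\partial\varphi}{\partial c_i}=\ii\xi\beta_i\varphi_i,\qquad
\varphi_i-\varphi_j=\frac{-\ii\xi(c_j-c_i)\varphi}{(1-\ii c_i\xi)(1-\ii c_j\xi)},
\]
and, when $\varepsilon=0$, $-\ii\varphi'=\sum_i\beta_ic_i\varphi_i$. The identities follow by Fourier inversion, under which $d/dx$ corresponds to the factor $-\ii\xi$, together with
\[
\Pr(W\ge0)=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi(\xi)}\xi\,d\xi .
\]
To justify these steps, put $N=\sum_i\beta_i$. Locally uniformly in the coefficients, $\varphi=O((1+|\xi|)^{-N})$ and $\varphi_i=O((1+|\xi|)^{-N-1})$, and the decay is Gaussian when $\varepsilon>0$. Dominated convergence thus gives \eqref{eq:first} for every $N>0$. It gives the remaining smoothness claims and identities when $N>2$ or $\varepsilon>0$. Finally, $g$ is positive because it is a convolution with a Gaussian, or a convolution of two densities that are positive on opposite half-lines. \qed
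\end{proof}

\begin{lemma}[Strict Unimodality]\label{lem:mode}
A regular gamma sum $W$ has a point $M(W)$ such that $g_W'>0$ to its left and $g_W'<0$ to its right. In particular, $g_W'(0)$ has the sign of $M(W)$.
\end{lemma}
\begin{proof}
Let $g=g_W$. By unimodality there is a point $M$ with $g'\ge0$ to its left and $g'\le0$ to its right.

The function $g$ is real analytic on $(0,\infty)$ and on $(-\infty,0)$. This is clear if $\varepsilon>0$. If $\varepsilon=0$, then $W=GR$, where $G=\sum_iG_i$ is gamma with shape $N=\sum_i\beta_i$ and $R=W/G$ is bounded and independent of $G$. So for $x>0$,
\[
g(x)=\frac{x^{N-1}}{\Gamma(N)}\,\E\big[R^{-N}e^{-x/R};\,R>0\big],
\]
which extends holomorphically to $\operatorname{Re}x>0$. The negative half-line is symmetric. Being positive and integrable, $g$ is therefore constant on no interval.

Suppose $g'(x)=0$ for some $x<M$. Choose $x_1<x<x_2<M$ with $g'(x_1)>0$ and $g'(x_2)>0$. For small $\theta>0$, the derivative of $e^{-\theta y}g(y)$ has signs $+,-,+$ at $x_1,x,x_2$. But this function is proportional to the density of a translate of the gamma sum with coefficients $c_i/(1+\theta c_i)$, which is unimodal. This is a contradiction, and the case $x>M$ is symmetric. \qed
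\end{proof}

\begin{lemma}[Monotonicity of the Mode]\label{lem:mono}
Let $W$ be regular and let $R$ be independent of $W$ and not almost surely zero. Then $g'_{W+R}(M(W))$ is positive if $R\ge0$ and negative if $R\le0$. If $\varepsilon>0$, the map $u\mapsto M(W+uE)$ is strictly increasing on $\mathbb R$.
\end{lemma}
\begin{proof}
The first claim follows from $g'_{W+R}(x)=\E[g'_W(x-R)]$ and Lemma~\ref{lem:mode}. For $0\le u<v$, a comparison of characteristic functions shows that $vE$ has the law of $uE+IvE'$, where $I$ is an independent Bernoulli variable with mean $1-u/v$. Applying the first claim to $W+uE$ and $R=IvE'$ gives $M(W+vE)>M(W+uE)$. Reflection gives strict monotonicity on $(-\infty,0]$. \qed
\end{proof}

\begin{lemma}[Identity at the Mode]\label{lem:id}
Let $W$ be regular with $\varepsilon=0$. Put $M=M(W)$ and $\lambda_i=\beta_ig_i'(M)/g(M)$. Then $\lambda_i$ has the sign of $c_i$, and there is $\eta\ge0$ such that for all real $u,v$,
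\[
(1-uv\eta)M=\E[W]-u-v-\sum_i\lambda_i(c_i-u)(c_i-v).
\]
\end{lemma}
\begin{proof}
The sign of $\lambda_i$ is given by Lemma~\ref{lem:mono}. The identity is a linear combination of
\[
\sum_i\lambda_ic_i^2=\E[W]-M,\qquad\sum_i\lambda_ic_i=1,\qquad\sum_i\lambda_i=\eta M .
\]
For the first equation, evaluate \eqref{eq:size} at $M$ and substitute $g_i=g-c_ig_i'$. For the second, differentiate \eqref{eq:size} once and use $g'(M)=0$.

For the third, note that $\psi(x)=xg(x)$ is $C^2$ by \eqref{eq:size}. Since $c_ig_i''=g'-g_i'$, we get $\psi''(M)=-g(M)\sum_i\lambda_i$. If $M\ne0$, then $g$ is $C^2$ near $M$ and $\psi''(M)=Mg''(M)$, so we take $\eta=-g''(M)/g(M)\ge0$. If $M=0$, then
\[
\psi''(0)=\lim_{x\to0}\frac{g(x)+xg'(x)-g(0)}x=2g'(0)=0,
\]
and we take $\eta=0$. \qed
\end{proof}

For the next two lemmas, fix $n,\alpha,m,\tau,s$ as in Theorem~\ref{thm:finite}, and put
\[
\gamma=\alpha/n,\qquad\Delta=\alpha(\tau-m)>0.
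\]
Write $D_i=G_i/\sum_jG_j$ with independent gamma variables of shape $\gamma$. For $a\in\mathbb R^n$ with $\sum_ia_i=s$, let
\[
S_a=\sum_i(a_i-\tau)G_i,\qquad V(a)=\Pr\Big(\sum_ia_iD_i\ge\tau\Big)=\Pr(S_a\ge0).
\]
Since $\E[S_a]=-\Delta$, some coefficient is negative, and so $S_a$ has no atoms. Hence $V_\varepsilon(a)=\Pr(S_a+\varepsilon Z\ge0)$ is jointly continuous in $a$ and $\varepsilon\ge0$. Let $K=\{a\in[0,1]^n:\sum_ia_i=s\}$.

\begin{lemma}[Reduction to Three Levels]\label{lem:three}
The maximum of $V$ on $K$ is attained at a vector
\begin{equation}\label{eq:three}
(\underbrace{b,\dots,b}_{j},\,r,\,0,\dots,0),\qquad1\le j\le n-1,\quad0\le r\le b\le1.
\end{equation}
\end{lemma}
\begin{proof}
The vectors in $K$ of this form make up a compact set, and $V_\varepsilon\to V$ uniformly on $K$. It is therefore enough to prove the claim for $V_\varepsilon$ with $\varepsilon>0$.

Put $c_i=a_i-\tau$, $W_{ij}=S_a+\varepsilon Z+c_iE+c_jE'$ and $H_{ij}(a)=g'_{W_{ij}}(0)$. By \eqref{eq:first},
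\[
\frac{\partial V_\varepsilon}{\partial a_i}-\frac{\partial V_\varepsilon}{\partial a_j}=\gamma(a_j-a_i)H_{ij}(a).
\]
Let $a$ be a maximizer, and suppose $0<a_i\le a_j<a_k$ for distinct $i,j,k$. Raising $a_i$ and lowering $a_k$ by the same small amount keeps us in $K$. So $H_{ik}(a)\le0$, that is, $M(W_{ik})\le0$. Lemma~\ref{lem:mono} gives $M(W_{ij})<M(W_{ik})\le0$, so $H_{ij}<0$ at $a$ and near $a$.

Now let $a(x)$ be obtained from $a$ by lowering $a_i$ and raising $a_j$ by $x$. For small $x>0$ it lies in $K$, and
\[
\frac d{dx}V_\varepsilon(a(x))=-\gamma(a_j-a_i+2x)H_{ij}(a(x))>0,
\]
contradicting maximality. So at most one entry of $a$ lies strictly between $0$ and the largest entry. By symmetry we may sort the entries, which gives \eqref{eq:three}. \qed
\end{proof}

\begin{lemma}[No Interior Peak]\label{lem:segment}
Fix $1\le j\le n-1$ and put $\bar r=s/(j+1)$. For $0\le r\le\bar r$, let $b=(s-r)/j$ and let $v(r)$ be the value of $V$ at the vector in \eqref{eq:three}, now allowing $b>1$.
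\begin{enumerate}
\item[(a)] The function $v$ is first nonincreasing and then nondecreasing, where either phase may be empty.
\item[(b)] If $\bar r<\Delta$, then $v$ is nonincreasing.
\item[(c)] If $\bar r>\max(\tau,\Delta)$, then $v$ is strictly increasing on $[\max(\tau,\Delta),\bar r]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $v$ is continuous, we may restrict to $0<r<\bar r$ with $r\ne\tau$. Then $r<\bar r<b$, and $b$ decreases as $r$ increases. Put $c_0=-\tau$, $c_1=r-\tau$ and $c_2=b-\tau$.

When $b>\tau$, the variable $W=S_a+c_1E+c_2E'$ is a regular gamma sum. Its coefficients $c_0,c_1,c_2$ have shapes
\[
\beta_0=(n-j-1)\gamma,\qquad\beta_1=\gamma+1,\qquad\beta_2=j\gamma+1,
\]
the first term being omitted if $j=n-1$. Its mean is $c_1+c_2-\Delta$. Put $d(r)=g_W'(0)$, which has the sign of $M=M(W)$. Applying \eqref{eq:first} to $S_a$ gives
\[
v'(r)=\gamma(b-r)\,d(r).
\]

\emph{Step 1: the case $\bar r\le\tau$.} Where $b\le\tau$ we have $v=0$. Where $b>\tau$, let $W_0$ be $W$ without its $c_0$ term. It is regular because $c_1<0<c_2$. Lemma~\ref{lem:id}, applied to $W_0$ with the pair $(c_1,c_2)$, shows that $M(W_0)$ has the sign of
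\[
\gamma(c_1+jc_2)=\gamma(j+1)(\bar r-\tau)\le0.
\]
By Lemma~\ref{lem:mono}, $M\le M(W_0)\le0$. So $v$ is nonincreasing, and the lemma holds.

From now on assume $\bar r>\tau$. Then $b>\tau$ throughout, and $j<n-1$ because $s<n\tau$.

\emph{Step 2: locating the critical points.} Lemma~\ref{lem:id}, applied to $W$ with the pairs $(c_0,c_2)$ and $(c_0,c_1)$, gives
\begin{align}
(1-c_0c_2\eta)M&=r-\Delta+\lambda_1r(b-r),\label{eq:A}\\
(1-c_0c_1\eta)M&=b-\Delta-\lambda_2b(b-r).\label{eq:B}
\end{align}
Here $c_0c_2<0$, $\lambda_2>0$, and $\lambda_1$ has the sign of $r-\tau$. So \eqref{eq:A} shows that
\begin{equation}\label{eq:signs}
d(r)<0\ \text{ if }r\le\min(\tau,\Delta),\qquad d(r)>0\ \text{ if }r\ge\max(\tau,\Delta).
\end{equation}
This proves (c), and it proves (a) when $\Delta=\tau$.

\emph{Step 3: the derivative of $d$ at a zero.} Suppose $d(r)=0$. Then $M=0$, and \eqref{eq:A} and \eqref{eq:B} give
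\[
\lambda_1=\frac{\Delta-r}{r(b-r)},\qquad\lambda_2=\frac{b-\Delta}{b(b-r)}.
\]
Use the notation of Lemma~\ref{lem:calc} for $W$. By \eqref{eq:second} and $g'(0)=0$, we have $c_ig_i''(0)=-g_i'(0)$. Therefore
\[
d'(r)=-\beta_1g_1''(0)+\frac{\beta_2}jg_2''(0)=g(0)\Big(\frac{\lambda_1}{c_1}-\frac{\lambda_2}{jc_2}\Big)=\frac{g(0)}{b-r}\,Q(r),
\]
where
\[
Q(r)=\frac{\Delta-r}{r(r-\tau)}-\frac{b-\Delta}{jb(b-\tau)}.
\]
We note one consequence.
\begin{quote}
$(*)$ On an interval that avoids $\tau$ and on which $Q>0$, there are no points $r<r'$ with $d(r)\ge0>d(r')$.
\end{quote}
Indeed, the last zero of $d$ in $[r,r']$ would have $d'\le0$.

\emph{Step 4: the sign of $Q$.} To prove (a) we show that $d$ never passes from a positive to a negative value. For fixed $x<\bar r$, the relation $jb+r=(j+1)\bar r$ shows that
\begin{equation}\label{eq:ratio}
\frac{j(b-x)}{x-r}=1+\frac{(j+1)(\bar r-x)}{x-r}
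\end{equation}
is positive and increasing in $r<x$. Three cases remain.

\emph{Case $\Delta<\tau$.} On $(\Delta,\tau)$ both fractions in $Q$ are positive, and the ratio of the first to the second is
\[
\frac{r-\Delta}r\cdot\frac b{b-\Delta}\cdot\frac{j(b-\tau)}{\tau-r}.
\]
Each factor increases with $r$, the last by \eqref{eq:ratio}, and the product runs from $0$ to $\infty$. So for some $\rho$ we have $Q<0$ on $(\Delta,\rho)$ and $Q>0$ on $(\rho,\tau)$. By \eqref{eq:signs}, $d(\Delta)<0$. A first zero of $d$ in $(\Delta,\rho)$ would have $d'\ge0$, which Step~3 excludes. Thus $d\le0$ on $(0,\rho]$, statement $(*)$ applies on $(\rho,\tau)$, and $d>0$ on $(\tau,\bar r)$. This gives (a).

\emph{Case $\tau<\Delta<\bar r$.} On $(\tau,\Delta)$ both fractions are again positive, and their ratio is
\[
\frac{j(\Delta-r)}{b-\Delta}\cdot\frac{b(b-\tau)}{r(r-\tau)}.
\]
Both factors decrease with $r$, the first by \eqref{eq:ratio}, and the product runs from $\infty$ to $0$. So for some $\rho$ we have $Q>0$ on $(\tau,\rho)$ and $Q<0$ on $(\rho,\Delta)$. By \eqref{eq:signs}, $d(\Delta)>0$. A last zero of $d$ in $(\rho,\Delta)$ would have $d'\ge0$, which Step~3 excludes. Thus $d<0$ on $(0,\tau)$, statement $(*)$ applies on $(\tau,\rho)$, and $d\ge0$ on $[\rho,\bar r)$. This gives (a).

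\emph{Case $\bar r\le\Delta$.} On $(\tau,\bar r)$ we have $0<r(r-\tau)<b(b-\tau)$, $\Delta-r>0$, and
\[
\Delta-r\ge\bar r-r=j(b-\bar r)\ge\frac{b-\Delta}j .
\]
So $Q>0$ there, and (a) follows from $(*)$ and \eqref{eq:signs}. If $\bar r<\Delta$, then for $r$ close to $\bar r$ we have $b<\Delta$ and $c_0c_1<0$, so \eqref{eq:B} gives $d(r)<0$. By $(*)$, $d<0$ on all of $(\tau,\bar r)$. Together with \eqref{eq:signs}, this proves (b). \qed
\end{proof}

We prove the finite theorem first, since Theorem~\ref{thm:main} follows from it.

\thmfinite*
\begin{proof}
The possible profiles are exactly the points of $K$, so we must maximize $V$ on $K$. By Lemma~\ref{lem:three}, some maximizer has the form \eqref{eq:three}, with
\[
\max(0,s-j)\le r\le s/(j+1).
\]
By Lemma~\ref{lem:segment}(a), an endpoint of this interval is also a maximizer. The right endpoint is $a^{(j+1)}$. The left endpoint is $a^{(j)}$ if $s\le j$, and $a^*$ otherwise.

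Now $\sum_ia^{(j)}_iD_i=(s/j)(D_1+\dots+D_j)$. Hence $V(a^{(j)})=0$ if $j\ge s/\tau$. If $j<s/\tau$, then $j<n$ and $V(a^{(j)})=J_\alpha(j/n,j\tau/s)$. This proves the formula.

Suppose $\Delta\ge1$. If $j\ge1$ and $j+1>s$, then $\bar r<1\le\Delta$. By Lemma~\ref{lem:segment}(b), $V(a^{(j+1)})$ is at most $V(a^{(j)})$ when $s\le j$, and at most $V(a^*)$ otherwise. The only flat profiles not covered by this step are $a^{(1)}$ for $s\le1$ and $a^{(s)}$ for integer $s$, and each of these equals $a^*$. By induction, $V(a^{(j)})\le V(a^*)$ for every flat profile.

Finally, let $0<\Delta<1$ be given. Take $n=3$, $\tau=3/4$ and $s=1+r$ with $\max(\tau,\Delta)<r<1$. Then $m<\tau$, and we choose $\alpha=\Delta/(\tau-m)$. Lemma~\ref{lem:segment}(c) with $j=1$ gives $V(a^{(2)})>V(1,r,0)=V(a^*)$. \qed
\end{proof}

\thmmain*
\begin{proof}
The function $J_\alpha$ is continuous on $(0,1)\times(0,\infty)$ and vanishes for $x\ge1$. Hence the maximum defining $\Phi_\alpha$ exists and is continuous in $\tau\in(m,1)$.

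Let $\chi$ be the quantile function of $q(t,F)$ for $F\sim\mathcal D$. Then $q(t,D)$ has the law of $X=\sum_kw_k\chi(U_k)$, where the $U_k$ are independent uniform variables on $[0,1]$, independent of the weights. Divide $[0,1]$ into $n$ equal intervals. Let $a_i$ be the average of $\chi$ on the $i$th interval, and let $\chi_n$ be the step function with these values. Then $a\in[0,1]^n$ and $\sum_ia_i=nm$. Since $\chi$ is monotone with values in $[0,1]$, we have $\int_0^1|\chi-\chi_n|\le1/n$.

The variable $X_n=\sum_kw_k\chi_n(U_k)$ equals $\sum_ia_iD_i$, where $(D_i)$ is Dirichlet with all parameters $\alpha/n$. Moreover, $\E|X-X_n|\le1/n$.

Fix $\sigma\in(m,\tau)$ and apply Theorem~\ref{thm:finite} at level $\sigma$. Each flat term has the form $J_\alpha(m/b,\sigma/b)$ with $b=nm/j\in(\sigma,1]$, so it is at most $\Phi_\alpha(m,\sigma)$. The packed profile is dominated by a vector with $\lceil nm\rceil$ ones and zeros elsewhere. So for large $n$,
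\[
\Pr(X\ge\tau)\le\max\Big\{\Phi_\alpha(m,\sigma),\ J_\alpha\Big(\frac{\lceil nm\rceil}n,\sigma\Big)\Big\}+\frac1{n(\tau-\sigma)}.
\]
Let $n\to\infty$, use $J_\alpha(m,\sigma)\le\Phi_\alpha(m,\sigma)$, and then let $\sigma\uparrow\tau$. This proves the inequality.

For equality, let $b$ attain the maximum in the definition of $\Phi_\alpha$. Take two resources with success probabilities $b$ and $0$, and let $\mathcal D$ give them masses $m/b$ and $1-m/b$. Then $q(t,\mathcal D)=m$ and $\Pr(q(t,D)\ge\tau)=J_\alpha(m/b,\tau/b)$.

If $\alpha(\tau-m)>1$, then $\alpha(\sigma-m)\ge1$ for $\sigma$ near $\tau$, and Theorem~\ref{thm:finite} lets us drop the flat terms. The same limits then give $\Pr(X\ge\tau)\le J_\alpha(m,\tau)$. Applied to the extremal example, this shows $\Phi_\alpha(m,\tau)=J_\alpha(m,\tau)$. The case $\alpha(\tau-m)=1$ follows by continuity in $\tau$. \qed
\end{proof}

\thmexp*
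\begin{proof}
We first show that for $0<y<x<1$,
\begin{equation}\label{eq:beta}
J_\alpha(y,x)\le\frac yx\,e^{-\alpha\kl(y,x)}.
\end{equation}
Put $A=\alpha y$ and $C=\alpha(1-y)$. Substituting $x+z(1-x)$ for the variable in the beta integral gives
\[
R(x):=\frac{J_\alpha(y,x)}{x^{A-1}(1-x)^C}=\frac{\Gamma(\alpha)}{\Gamma(A)\Gamma(C)}\int_0^1\Big(1+z\,\frac{1-x}x\Big)^{A-1}(1-z)^{C-1}dz.
\]
Inequality \eqref{eq:beta} says that $R(x)\le y^{1-A}(1-y)^{-C}$. If $A\ge1$, then $R$ is nonincreasing, and this follows from $R(x)\le R(y)$ and $J_\alpha(y,y)\le1$. If $A<1$, the integral is at most $1/C$, so
\[
R(x)\le y\,\frac{\Gamma(\alpha+1)}{\Gamma(A+1)\Gamma(C+1)}\le y\,\frac{\alpha^\alpha}{A^AC^C}=y^{1-A}(1-y)^{-C}.
\]
The second inequality is the subadditivity of $L(z)=\log\Gamma(z+1)-z\log z$. It holds because $L(0)=0$ and $L''(z)=\sum_{k\ge1}(z+k)^{-2}-1/z<0$.

Apply \eqref{eq:beta} with $y=m/b$ and $x=\tau/b$ for $\tau<b\le1$. The value $b=\tau$ contributes $0$. Multiplying by an independent Bernoulli variable of mean $b$ turns Bernoulli variables of means $m/b$ and $\tau/b$ into ones of means $m$ and $\tau$. So $\kl(m/b,\tau/b)\ge\kl(m,\tau)$ by data processing, and the bound on $\Phi_\alpha$ follows.

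As $\alpha\to0$, the law $\mathrm{Beta}(\alpha y,\alpha(1-y))$ converges to the Bernoulli law of mean $y$. Hence $\liminf\Phi_\alpha(m,\tau)\ge m/b$ for each $b\in(\tau,1]$. With the upper bound, this gives the limit $m/\tau$.

For large $\alpha$, Theorem~\ref{thm:main} and Stirling's formula give
\[
\Phi_\alpha(m,\tau)=J_\alpha(m,\tau)\sim\sqrt{\frac{\alpha m(1-m)}{2\pi}}\int_\tau^1\frac{e^{-\alpha\kl(m,x)}}{x(1-x)}\,dx.
\]
Since $\frac{\partial}{\partial x}\kl(m,x)=\frac{x-m}{x(1-x)}$, the substitution $u=\kl(m,x)$ turns the integral into $\int_{\kl(m,\tau)}^\infty e^{-\alpha u}(x(u)-m)^{-1}du$. This is asymptotic to $e^{-\alpha\kl(m,\tau)}/(\alpha(\tau-m))$. \qed
\end{proof}

\corfree*
\begin{proof}
For $\alpha>0$, take $m=p$ in Theorems~\ref{thm:main} and~\ref{thm:exp}. For $\alpha=0$, this is Markov's inequality. \qed
\end{proof}

\corsimplex*
\begin{proof}
Normalized Lebesgue measure on the simplex is the law $\DP(n,\mathcal U[\mathcal B])$, and $\bias(D,\mathbf t)\ge q_{\min}$ means $q(t,D)\ge\tau$. We may realize this law as $D_i=U_{(i)}-U_{(i-1)}$. Then
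\[
\sum_ia_i^*D_i=(1-r)U_{(h)}+rU_{(h+1)},
\]
and for $0<x<1$,
\[
J_n(j/n,x)=\Pr(U_{(j)}\ge x)=\Pr(\Bin(n-1,x)<j).
\]
Theorem~\ref{thm:finite} with $\alpha=n$ now gives the bound, its attainment, and the formula for integer $s$. Since the bound is attained, Theorems~\ref{thm:main} and~\ref{thm:exp} show that it is at most $(m/\tau)e^{-n\kl(m,\tau)}$. \qed
\end{proof}

\end{document}
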